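# When does history dependence break a Markov blanket?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free energy principle faces two objections that are usually treated separately. A perception-action interface rarely induces a Markov blanket. Moreover, flows averaged at a fixed blanket state ignore the history of the system, so they differ from the rate of change of the averaged states. We ask how these two failures are related. We consider regular stationary Langevin systems with a perception-action interface and constant, nondegenerate, diagonal noise. The flow may be nonlinear and strongly coupled. On each side of the interface, the second failure is encoded by a vector field. We prove that the mean inner product of the two fields is an explicit sum of squares, and deduce that a Markov blanket exists if and only if the fields are orthogonal. In particular, if averaging commutes with the dynamics for all observables of external and blanket states, then a blanket exists and the stationary conditional density is the exact Bayesian filter. Under log-Sobolev and sub-Gaussian assumptions, we bound the conditional mutual information by the product of the squared sizes of the two fields, with an optimal constant. On a torus, every smooth positive density with a Markov blanket is the steady state of some perception-action system. Among stable linear systems, we compute the exact codimension of those with a blanket.

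## 1. Introduction

The free energy principle (FEP) proposes that a system separated from its surroundings by a Markov blanket can be described as inferring the state of those surroundings [2, 3]. Its derivation combines a statistical premise with a dynamical one. The first is that internal states $x$ and external states $y$ are independent given the blanket states $b$. The second is that averages taken at fixed $b$ describe how the system moves.

Aguilera, Millidge, Tschantz and Buckley [1] tested both premises in weakly coupled linear systems, and found that both generally fail. They left strong and nonlinear couplings open.

Their two calculations contain a coincidence. Take the drift matrix $J=-I+C$ with $C$ small, and unit noise. Subtracting their expression for the mean rate of change of $m_y(b)=\langle y\rangle_b$ from their average flow gives

$$\langle f_y\rangle_b-\Big\langle \frac{dm_y}{dt}\Big\rangle_b=C_{yb}\,b+O(C^2). \tag{1}$$

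The internal counterpart is $C_{xb}\,b$. Elsewhere, they find that the block of the inverse covariance which obstructs a Markov blanket is

$$H_{yx}=-\tfrac14\,C_{yb}C_{xb}^{\top}+O(C^3). \tag{2}$$

To leading order, the statistical failure is therefore the product of the two dynamical ones. We ask whether this is an accident of the expansion. We show that it is the weak-coupling limit of an exact relation, which also holds for nonlinear flows.

### How the two failures have been studied

**Markov blankets.** Sparse coupling and conditional independence do not imply each other [4], and simulations show blankets failing in nonlinear models [5]. Boege et al. [6] determined which independences are guaranteed by the coupling graph alone. For a given system with a Gaussian steady state, Heins and Da Costa [7] derived conditions on the solenoidal matrix and the joint Hessian, which are exact in the linear case. They noted as open how rare the resulting linear systems are.

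**Histories.** The discussion of average flows has centred on which equality the FEP actually asserts [8]. The closest result to ours is due to Sakthivadivel [9, Theorem 8.3]. When internal and external paths are independent given the blanket path, an instantaneous blanket exists exactly when the posteriors of $x$ and $y$ given the *whole path* are uncorrelated given its present value. Our criterion involves only the flow and one-time densities, and it reduces to the vanishing of one nonnegative number.

**Sufficient statistics.** For systems with two components, stochastic thermodynamics relates the information left in a sensor's past to backward transfer entropy and to optimal filtering [10–12]. We study how two such remainders interact across a shared interface.

### Overview of the results

Section 2 shows that the discrepancy in Eq. (1) is generated by a vector field $g_y$, with an internal counterpart $g_x$. Section 3 gives an identity for $\langle g_y\cdot g_x\rangle$ (Theorem 1), the resulting characterisation of Markov blankets (Theorem 2), and a quantitative version (Theorem 3). We then describe nonlinear flows that sustain a blanket (Theorem 4) and count the linear ones (Theorem 5). Proofs and minimal examples are in the appendices.

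Several tools are borrowed. Entropy balances for subsystems are standard in information thermodynamics [13]. Combining a log-Sobolev inequality with an entropy inequality is familiar from propagation of chaos [14]. Parametrising linear models through a Riccati equation comes from stochastic realisation theory [15].

## 2. Summary of the setting

We follow the partition in [1]. The state $z=(y,s,a,x)$ consists of external, sensory, active and internal states, and $b=(s,a)$. Dimensions are written $n_y$, $n_b$, and so on. The state lies in $\mathbb R^n$ or in a flat torus, and obeys

$$dz_t=f(z_t)\,dt+\sqrt2\,dW_t ,\qquad L=\Delta+f\cdot\nabla .$$

Any constant, nondegenerate, diagonal noise takes this form after rescaling the coordinates.

We write $\langle\cdot\rangle$ for the steady-state average. Conditional averages given $b$, $(y,b)$ and $(x,b)$ are written $\langle\cdot\rangle_b$, $\langle\cdot\rangle_{yb}$ and $\langle\cdot\rangle_{xb}$.

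**Condition 1 (perception-action interface).** The flows $f_y,f_s$ depend only on $(y,b)$. The flows $f_a,f_x$ depend only on $(x,b)$.

**Condition 2 (regular steady state).** The process is stationary with density $p$, the flow is smooth, and $\langle|f|^2\rangle<\infty$. The densities $p$, $p(y,b)$, $p(x,b)$, $p(b)$ are smooth and positive, and the three conditional averages of $f$ are smooth.

Condition 2 holds for every stable linear system and every smooth flow on a torus. It does not restrict solenoidal flows. **We assume Conditions 1 and 2 throughout**, and ask when the following holds.

**Condition 3 (Markov blanket).** $p(y,x|b)=p(y|b)\,p(x|b)$.

Its violation is measured by

$$\iota=\log\frac{p(y,x|b)}{p(y|b)\,p(x|b)},\qquad \mathcal I=\langle\iota\rangle ,$$

where $\mathcal I$ is the conditional mutual information.

### 2.1. First step: Comparing the average flow with the change of the average

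For an observable $\varphi$, let $m_\varphi(b)=\langle\varphi\rangle_b$. We define its *gap* as

$$\delta\varphi=\langle L\varphi\rangle_b-\langle L\,m_\varphi\rangle_b .$$

This is the average of the dynamics minus the mean dynamics of the average. For $\varphi=y$ it is the left side of Eq. (1). We use conditional means where [1] uses modes, and the two agree for Gaussian densities.

**Assumption 1 (averaging commutes with the dynamics).** $\delta\varphi=0$ for every smooth, compactly supported $\varphi(y,b)$.

In linear systems this is equivalent to $\delta y=0$ (Theorem 5), which is Assumption 3\* of [1] read in the mean. In nonlinear systems it extends that requirement to all observables. We impose it only where stated.

### 2.2. Second step: Linking the gap with Bayesian inference

Suppose an observer holds the belief $p(y|b)$ and sees the blanket move by $db$. Up to terms of order $dt$, Bayes' rule changes the log-belief by $\frac12(\langle f_b\rangle_{yb}-\langle f_b\rangle_b)\cdot db$. Re-evaluating the stationary conditional density at the new blanket state changes it by $\nabla_b\log p(y|b)\cdot db$.

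This motivates the *gain defects*, which are twice the difference between the two gains:

$$\begin{aligned}
g_y(y,b)&=2\nabla_b\log p(y|b)-\big(\langle f_b\rangle_{yb}-\langle f_b\rangle_b\big),\\
g_x(x,b)&=2\nabla_b\log p(x|b)-\big(\langle f_b\rangle_{xb}-\langle f_b\rangle_b\big).
\end{aligned} \tag{3}$$

Both take values in $\mathbb R^{n_b}$. They carry the same information as the gaps.

**Lemma 1.** *For every smooth, compactly supported $\varphi(y,b)$,*

$$\delta\varphi=-\frac1{p(b)}\,\nabla_b\cdot\big(p(b)\,\langle\varphi\,g_y\rangle_b\big). \tag{4}$$

*The gaps determine $g_y$, and Assumption 1 holds if and only if $g_y=0$. The analogous statements hold for $x$.*

## 3. Mathematical analysis under nonlinear stochastic dynamics

### 3.1. Can the gaps tell whether there is a Markov blanket?

Let

$$e=\big(\langle f_s\rangle_{xb}-\langle f_s\rangle_b,\ \ \langle f_a\rangle_{yb}-\langle f_a\rangle_b\big).$$

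This vector measures how well each side predicts the part of the blanket flow driven by the other.

**Theorem 1 (sum rule).** *All terms below are finite, and*

$$\langle g_y\cdot g_x\rangle=\Big\langle\,2|\nabla_y\iota|^2+2|\nabla_x\iota|^2+|\nabla_b\iota|^2+|\nabla_b\iota+e|^2\Big\rangle . \tag{5}$$

Thus the two defects can never be negatively correlated, and their correlation controls every derivative of $\iota$.

To state the consequence, let $r=2\nabla\log p-f$ be the flow of the time-reversed process.

**Theorem 2 (characterisation).** *The following are equivalent.*

1. *The steady state has a Markov blanket.*
2. *$\langle g_y\cdot g_x\rangle=0$.*
3. *$g_y(y,b)\cdot g_x(x,b)=0$ for all $y,x,b$.*
4. *The reversed process has a perception-action interface in the following sense. The flow $r_y$ does not depend on $x$, and $r_x$ does not depend on $y$. For each $b$ there is an orthogonal projector $\Pi_b$ on $\mathbb R^{n_b}$ such that $\Pi_br_b$ does not depend on $x$ and $(I-\Pi_b)r_b$ does not depend on $y$.*

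Statement 3 gives the Markov blanket an exact Bayesian meaning. At each $b$, the blanket directions split into two orthogonal subspaces. Along one, $p(y|b)$ changes with the Bayesian gain. Along the other, $p(x|b)$ does.

Each defect is defined from the statistics of one side together with the blanket. Statement 3 can therefore be checked without observing $x$ and $y$ jointly.

**Corollary 1.** *If Assumption 1 holds, the steady state has a Markov blanket. Moreover, the conditional law of $y_t$ given the whole history $(b_\tau,x_\tau)_{\tau\le t}$ is $p(\,\cdot\,|b_t)$.*

The FEP starts from the blanket and argues towards the averaged dynamics. The valid implication runs the other way. Appendix E shows that a blanket does not imply Assumption 1. It also shows that the corollary fails if one blanket state is driven by both sides.

### 3.2. How much information can cross the blanket?

We say that $p(y|b)$ has log-Sobolev constant $\lambda_y\ge0$ if, for all $b$ and all smooth positive densities $q(y)$,

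$$2\lambda_y\,D_{KL}\big(q\,\|\,p(\cdot|b)\big)\le\int q\,\Big|\nabla_y\log\frac{q}{p(y|b)}\Big|^2dy .$$

For a Gaussian, one can take the smallest eigenvalue of the precision matrix. We define $\lambda_x$ in the same way.

**Theorem 3 (product bound).** *Suppose $\lambda=\lambda_y+\lambda_x>0$. Then $4\lambda\,\mathcal I\le\langle g_y\cdot g_x\rangle$, and*

$$\mathcal I\le\Big\langle\log\int p(x'|b)\,\exp\Big(\frac{g_y(y,b)\cdot g_x(x',b)}{2\lambda}\Big)dx'\Big\rangle . \tag{6}$$

*If also $\langle \exp(v\cdot g_x)\rangle_b\le \exp(\kappa_x|v|^2/2)$ for all $v$ and $b$, then*

$$\mathcal I\le\frac{\kappa_x\,\langle|g_y|^2\rangle}{8\lambda^2}. \tag{7}$$

*The constants $4$ and $8$ are optimal.*

Eq. (7) is a nonperturbative counterpart of Eq. (2), with no dimensional factor. If the other quantities stay fixed, a small defect on one side gives an approximate blanket.

### 3.3. Which flows sustain a Markov blanket?

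The FEP obtains gradient flows by assuming a block-diagonal solenoidal matrix $Q$ [1, Assumption 1]. Together with Conditions 1 and 3, this forces $p(x|b)$ to ignore $s$ and $p(y|b)$ to ignore $a$. Theorem 2 lets us treat the opposite situation, with no assumption on $Q$.

**Theorem 4 (form of the flow).**

*(a) Suppose there is a Markov blanket. Let $b$ be a state at which the vectors $\nabla_a\log p(y|b)$ span $\mathbb R^{n_a}$ as $y$ varies, and the vectors $\nabla_s\log p(x|b)$ span $\mathbb R^{n_s}$ as $x$ varies. Then there is a unique $n_s\times n_a$ matrix $T(b)$ such that, with $F=\langle f_b\rangle_b$,*

$$\begin{aligned}
f_s&=F_s(b)+2\big(\nabla_s-T(b)\nabla_a\big)\log p(y|b),\\
f_a&=F_a(b)+2\big(\nabla_a+T(b)^{\top}\nabla_s\big)\log p(x|b).
\end{aligned} \tag{8}$$

*(b) On a torus, take any smooth positive density $p$ satisfying Condition 3. Take any smooth $T(b)$, and any smooth $F(b)$ with $\Delta p(b)=\nabla\cdot(Fp(b))$, such as $F=\nabla\log p(b)$. Define $f_s,f_a$ by Eq. (8). Then there are smooth flows $f_y(y,b)$ and $f_x(x,b)$ for which $p$ is the steady state.*

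For Gaussian densities, the hypothesis of (a) holds whenever $\Sigma_{yb}$ and $\Sigma_{xb}$ have full column rank. This is the setting in which [1] constructs an invertible synchronisation map.

In that setting, the blanket alone forces the part of action driven by internal states to follow gradients of the conditional surprise $-\log p(x|b)$. The coefficient of $\nabla_a$ is twice the dissipative coefficient in the block-diagonal theory.

### 3.4. How rare are Markov blankets in linear systems?

Let $f(z)=Jz$, with $J$ stable and stationary covariance $\Sigma$. Put $h=(y,x)$. Condition 1 says exactly that

$$A=J_{hh}=\mathrm{diag}(J_{yy},J_{xx}),\qquad B=J_{bh}=\mathrm{diag}(J_{sy},J_{ax}).$$

Define

$$V=\Sigma_{bb},\qquad K=\Sigma_{hb}V^{-1},\qquad S=\Sigma_{hh}-KVK^\top,$$

$$M=J_{bb}+BK,\qquad D=2K-SB^\top .$$

Subscripts $y,x$ on $K$ and $D$ denote row blocks. Recall that $(A,B)$ is *detectable* if no eigenvector of $A$ whose eigenvalue has nonnegative real part lies in $\ker B$.

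**Theorem 5 (linear systems).**

*(a) The gaps are $\delta h=DV^{-1}b$. Assumption 1 holds if and only if $D_y=0$. There is a Markov blanket if and only if $D_yD_x^\top=0$.*

*(b) The map $J\mapsto(A,B,M,D)$ is a real-analytic diffeomorphism from the stable matrices satisfying Condition 1 onto*

$$\{\text{detectable block-diagonal }(A,B)\}\times\{\text{stable }M\}\times\mathbb R^{(n_y+n_x)\times n_b}.$$

*Consequently, the systems with a Markov blanket have codimension*

$$\min_{0\le k\le\min(n_y,n_b)}\big[(n_y-k)(n_b-k)+k\,n_x\big]\ \le\ n_b\min(n_x,n_y). \tag{9}$$

*(c) Let $\lambda=\|S_{yy}\|^{-1}+\|S_{xx}\|^{-1}$ and $\Lambda=\|\hat A_y\|+\|\hat A_x\|$, in operator norm. Here*

$$\hat A_y=S_{yy}^{-1/2}\big(J_{yy}-\tfrac12S_{yy}J_{sy}^\top J_{sy}\big)S_{yy}^{1/2},$$

*and $\hat A_x$ is defined likewise from $J_{xx},J_{ax},S_{xx}$. Then, in Frobenius norm,*

$$8\lambda^2\,\mathcal I\ \le\ \big\|S_{yy}^{-1/2}D_yD_x^\top S_{xx}^{-1/2}\big\|_F^2\ \le\ 8\Lambda^2\,\mathcal I . \tag{10}$$

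At weak coupling, $D=C_{hb}+O(C^2)$ and both $\lambda$ and $\Lambda$ tend to $2$. This explains the coincidence between Eqs. (1) and (2). The higher orders of the expansion in [1] impose no additional constraints. They only replace $C_{hb}$ by $D$ in the condition for a blanket.

Blankets remain exceptional, but they require fewer constraints than the equation $H_{yx}=0$ suggests. With one sensory state, one active state and $n_x=n_y=N$, that equation has $N^2$ entries, while the codimension is $2N-1$.

Finally, in linear systems Assumption 1 conflicts with a block-diagonal $Q$. The latter gives $f_y=(I-Q_{yy})\nabla_y\log p$, and hence $\langle f_y\rangle_b=0$. Then $\delta y=0$ reads $K_yM=0$, so $K_y=0$. Now $D_y=0$ gives $J_{sy}=0$, and $\langle f_y\rangle_b=0$ gives $J_{yb}=0$. The two assumptions can hold together only if the external states are disconnected.

## 4. Conclusion

For regular stationary Langevin systems with a perception-action interface, the two objections raised in [1] have a common source. The failure of averaged flows defines a vector field on each side of the interface, and internal and external states are conditionally dependent exactly when these fields are correlated. History dependence is compatible with a Markov blanket provided that the two sides express it along orthogonal blanket directions.

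This supports a limited Bayesian reading of the FEP. Every such blanket implies that the stationary conditional densities have the Bayesian gain along complementary directions. Under Assumption 1, the external conditional density is an exact filter. However, the sufficient statistic is then the blanket state, and the internal states add nothing to it.

Our results assume stationarity and constant nondegenerate noise, and Theorem 4(b) is proved only on a torus. We have not treated inertial dynamics, state-dependent noise or discrete states.

## Appendix A. Gaps and the sum rule

By Itô's formula and stationarity, $\langle L\phi\rangle=0$ for every smooth $\phi$ that is bounded together with its first two derivatives. In this appendix, $\|\cdot\|$ is the norm of $L^2(p)$.

### A.1. Proof of Lemma 1

Let $u=\varphi-m_\varphi$, so that $\langle u\rangle_b=0$ and $\delta\varphi=\langle Lu\rangle_b$. Differentiating $m_\varphi=\int\varphi\,p(y|b)\,dy$ gives the first identity below. Conditioning on $(y,b)$ gives the second:

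$$\langle\nabla_bu\rangle_b=-\langle\varphi\,\nabla_b\log p(y|b)\rangle_b,\qquad \langle uf_b\rangle_b=\big\langle\varphi\,(\langle f_b\rangle_{yb}-\langle f_b\rangle_b)\big\rangle_b .$$

For any smooth, compactly supported $\psi(b)$, it follows that

$$\begin{aligned}
0=\langle L(\psi u)\rangle&=\big\langle\psi Lu+u\Delta\psi+\nabla\psi\cdot(uf_b+2\nabla_bu)\big\rangle\\
&=\langle\psi\,\delta\varphi\rangle-\big\langle\nabla\psi\cdot\langle\varphi g_y\rangle_b\big\rangle .
\end{aligned}$$

Integrating by parts gives Eq. (4). That equation implies

$$\delta(\psi\varphi)-\psi\,\delta\varphi=-\nabla\psi\cdot\langle\varphi g_y\rangle_b .$$

The gaps therefore determine $\langle\varphi g_y\rangle_b$ for every $\varphi$, and hence determine $g_y$. In particular, they all vanish exactly when $g_y=0$. ∎

### A.2. Proof of Theorem 1

We use the following result [16, Theorem 3.1]. Suppose a probability density $q$ on $\mathbb R^d$ satisfies $\int(\Delta\phi+v\cdot\nabla\phi)\,q=0$ for all $\phi\in C_c^\infty$, with $v\in L^2(q)$. Then $\nabla\log q$ is the orthogonal projection of $v$ onto the closure of $\{\nabla\phi:\phi\in C_c^\infty\}$ in $L^2(q)$. In particular, $2\nabla\log q-v$ and $v$ have the same norm. On a torus, this follows by integration by parts.

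**Marginal balances.** Let $U$ be one of the coordinate sets $z$, $(y,b)$, $(x,b)$ or $b$. Taking $\phi$ to depend only on $U$ shows that the marginal $p_U$ satisfies the hypothesis above, with $v=\langle f_U\rangle_U$.

The case $U=z$ gives $\nabla\log p\in L^2(p)$. Thus $\nabla p$ is integrable, and Fubini's theorem gives $\langle\nabla_U\log p\rangle_U=\nabla\log p_U$. Consequently,

$$\langle r_U\rangle_U=2\nabla\log p_U-\langle f_U\rangle_U,\qquad \|\langle r_U\rangle_U\|^2=\|\langle f_U\rangle_U\|^2 . \tag{A.1}$$

All fields in Eq. (5) are therefore square integrable.

**Inclusion-exclusion.** For a square-integrable field $v$, define

$$v'=\langle v\rangle_{yb}-\langle v\rangle_b,\qquad v''=\langle v\rangle_{xb}-\langle v\rangle_b,\qquad v^\circ=v-\langle v\rangle_b-v'-v'',$$

$$\mathcal Q(v)=\|v\|^2-\|\langle v\rangle_{yb}\|^2-\|\langle v\rangle_{xb}\|^2+\|\langle v\rangle_b\|^2 .$$

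Both $v'$ and $v''$ are orthogonal projections of $v-\langle v\rangle_b$. Hence

$$\mathcal Q(v)=\|v-\langle v\rangle_b\|^2-\|v'\|^2-\|v''\|^2=\|v^\circ\|^2-2\langle v'\cdot v''\rangle . \tag{A.2}$$

Add the norm identities (A.1) for $z$ and $b$, and subtract those for $(y,b)$ and $(x,b)$. By Condition 1, $\langle f_y\rangle_{yb}=f_y$ and $\langle f_x\rangle_{xb}=f_x$, so these flows cancel. We obtain

$$\|r_y-\langle r_y\rangle_{yb}\|^2+\|r_x-\langle r_x\rangle_{xb}\|^2+\mathcal Q(r_b)=\mathcal Q(f_b). \tag{A.3}$$

**Identifying the terms.** By (A.1), $r_y-\langle r_y\rangle_{yb}=2\nabla_y\iota$ and $r_x-\langle r_x\rangle_{xb}=2\nabla_x\iota$.

Condition 1 gives $f_s-\langle f_s\rangle_b=f_s'$ and $f_a-\langle f_a\rangle_b=f_a''$. Since $e=(f_s'',f_a')$, we have $f_b^\circ=-e$. The first equality in (A.2) then gives $\mathcal Q(f_b)=-\|e\|^2$.

By (A.1) again, $r_b'=g_y$, $r_b''=g_x$ and $r_b^\circ=2\nabla_b\iota-f_b^\circ=2\nabla_b\iota+e$.

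Substituting into (A.3), and using the second equality in (A.2), we find

$$2\langle g_y\cdot g_x\rangle=4\|\nabla_y\iota\|^2+4\|\nabla_x\iota\|^2+\|2\nabla_b\iota+e\|^2+\|e\|^2 .$$

Eq. (5) follows from the identity $|2w+e|^2+|e|^2=2|w|^2+2|w+e|^2$. ∎

## Appendix B. Consequences of the sum rule

Call a smooth function *separable* if it is the sum of a function of $(y,b)$ and a function of $(x,b)$. Direct expansion shows that, for any set of coordinates $U$,

$$\frac{\Delta_Up-\nabla_U\cdot(f_Up)}{p}=\tfrac14\big(|r_U|^2-|f_U|^2\big)+\tfrac12\nabla_U\cdot(r_U-f_U). \tag{B.1}$$

### B.1. Proof of Theorem 2

Statement 3 implies 2. If 2 holds, Theorem 1 gives $\nabla\iota=0$. Then $\iota$ is constant, and normalisation makes it zero, which is 1.

If 4 holds, then $0=\nabla_xr_y=2\nabla_x\nabla_y\log p$. Thus $\log p$ is separable, which is again 1.

It remains to derive 3 and 4 from 1. With a Markov blanket, $\iota=0$ and $e=0$. By Appendix A.2, $r_y$ is then a function of $(y,b)$, $r_x$ is a function of $(x,b)$, and

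$$r_b=\langle r_b\rangle_b+g_y+g_x . \tag{B.2}$$

Take $U=z$ in (B.1). The left side vanishes by stationarity. On the right side, the terms $\nabla\cdot(r-f)$, $|f|^2$, $|r_y|^2$, $|r_x|^2$ and $|r_b|^2-2g_y\cdot g_x$ are all separable. Hence $g_y\cdot g_x$ is separable, so

$$\big(g_y(y,b)-g_y(y',b)\big)\cdot\big(g_x(x,b)-g_x(x',b)\big)=0 .$$

For almost every $b$, we have $\langle g_y\rangle_b=\langle g_x\rangle_b=0$. Averaging over $y'$ and $x'$ gives 3 for those $b$, and continuity gives it for all $b$.

Finally, let $\Pi_b$ project onto the span of the vectors $g_y(y,b)$ as $y$ varies. Then 4 follows from 3 and (B.2). ∎

### B.2. Proof of Corollary 1

Lemma 1 gives $g_y=0$, so Theorem 2 gives a Markov blanket. By (B.2), the flows $r_b$ and $r_x$ depend only on $(b,x)$.

Since $\langle|f|^2\rangle<\infty$, the time-reversal theorem [17] applies on every finite interval. It states that $\hat z_\tau=z_{t-\tau}$ solves

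$$d\hat z_\tau=r(\hat z_\tau)\,d\tau+\sqrt2\,d\hat W_\tau,$$

where $\hat W$ is a Brownian motion in the filtration of $\hat z$. In particular, $\hat W$ is independent of $z_t$.

The pair $(\hat b,\hat x)$ therefore solves a closed equation with smooth coefficients. By pathwise uniqueness, it is a function of $(b_t,x_t)$ and $\hat W$. Thus the past of $(b,x)$ is independent of $y_t$ given $(b_t,x_t)$. The required law is $p(y|b_t,x_t)$, which equals $p(y|b_t)$. ∎

### B.3. Proof of Theorem 3

Apply the log-Sobolev inequality to $q=p(y|x,b)$ and average over $(x,b)$. This gives $2\lambda_y\mathcal I\le\langle|\nabla_y\iota|^2\rangle$, and the same argument applies to $x$. Theorem 1 then yields $4\lambda\mathcal I\le\langle g_y\cdot g_x\rangle$. In particular, $\mathcal I$ is finite.

Put $\chi=g_y\cdot g_x/(2\lambda)$, so that $2\mathcal I\le\langle\chi\rangle$. At fixed $(y,b)$, the Gibbs variational inequality gives

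$$\langle\chi\rangle_{yb}\le D_{KL}\big(p(x|y,b)\,\|\,p(x|b)\big)+\log\int p(x|b)\exp(\chi)\,dx .$$

The first term on the right averages to $\mathcal I$. Averaging and subtracting $\mathcal I$ gives Eq. (6). Eq. (7) follows on taking $v=g_y/(2\lambda)$. Optimality is shown in Appendix E.1. ∎

## Appendix C. Flows compatible with a Markov blanket

We prove Theorem 4. Write $\alpha=\log p(y|b)$ and $\beta=\log p(x|b)$. Under Conditions 1 and 3, Eq. (3) becomes

$$g_y=\big(2\nabla_s\alpha-f_s+F_s,\ \ 2\nabla_a\alpha\big),\qquad g_x=\big(2\nabla_s\beta,\ \ 2\nabla_a\beta-f_a+F_a\big). \tag{C.1}$$

**Part (a).** Let $E_y$ and $E_x$ be the spans of the values of $g_y$ and $g_x$ at $b$. By hypothesis, $E_y$ projects onto $\mathbb R^{n_a}$ and $E_x$ projects onto $\mathbb R^{n_s}$. By Theorem 2, they are orthogonal in $\mathbb R^{n_s+n_a}$. Their dimensions are therefore exactly $n_a$ and $n_s$.

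Hence $E_y=\{(Tu,u)\}$ for a unique matrix $T$, and $E_x=E_y^\perp=\{(v,-T^\top v)\}$. Substituting into (C.1) gives Eq. (8).

**Part (b).** The fields $\nabla_b\alpha$ and $\nabla_b\beta$ have conditional mean zero, so the flows in Eq. (8) satisfy $\langle f_b\rangle_b=F$. By (C.1),

$$g_y=2(T\nabla_a\alpha,\ \nabla_a\alpha),\qquad g_x=2(\nabla_s\beta,\ -T^\top\nabla_s\beta).$$

These are orthogonal. Also, $r_b=2\nabla\log p(b)-F+g_y+g_x$. Taking $U=b$ in (B.1) shows that

$$\Xi=\frac{\Delta_bp-\nabla_b\cdot(f_bp)}{p}$$

is separable. The hypothesis on $F$ gives $\langle\Xi\rangle_b=0$. We can therefore write $\Xi=\xi(y,b)+\eta(x,b)$, with $\xi,\eta$ smooth and $\langle\xi\rangle_b=\langle\eta\rangle_b=0$.

The function $\xi\,p(y|b)$ has zero integral over the $y$-torus. So $\Delta_y\omega=\xi\,p(y|b)$ has a solution $\omega$ that is smooth in $(y,b)$. Set

$$f_y=\nabla_y\alpha+\frac{\nabla_y\omega}{p(y|b)} .$$

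Since $p=p(b)\,p(y|b)\,p(x|b)$, we get $\Delta_yp-\nabla_y\cdot(f_yp)=-\xi p$. Construct $f_x$ from $\eta$ in the same way.

The three contributions to the Fokker–Planck equation sum to $(\Xi-\xi-\eta)p=0$. Thus $p$ is the steady state. ∎

## Appendix D. Solution of the linear Langevin dynamics

We prove Theorem 5. In the coordinates $(w,b)$, with $w=h-Kb$, the stationary covariance is $\mathrm{diag}(S,V)$. The drift matrix and the noise covariance are

$$\begin{pmatrix}A-KB&G\\B&M\end{pmatrix},\qquad 2\begin{pmatrix}I+KK^\top&-K\\-K^\top&I\end{pmatrix},$$

where $G=J_{hb}+AK-KM$.

The $(w,b)$ and $(b,b)$ blocks of the Lyapunov equation read

$$GV=D,\qquad MV+VM^\top+2I=0 . \tag{D.1}$$

The $(w,w)$ block is $(A-KB)S+S(A-KB)^\top+2I+2KK^\top=0$. Completing the square in $K$ turns it into

$$AS+SA^\top-\tfrac12SB^\top BS+2I+\tfrac12DD^\top=0 . \tag{D.2}$$

**Part (a).** We have $\delta h=\langle f_h\rangle_b-K\langle f_b\rangle_b=Gb=DV^{-1}b$. Moreover,

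$$\nabla_b\log p(y|b)=K_y^\top S_{yy}^{-1}w_y,\qquad \langle f_b\rangle_{yb}-\langle f_b\rangle_b=BS_{hy}S_{yy}^{-1}w_y .$$

Hence

$$g_y=D_y^\top S_{yy}^{-1}w_y,\qquad g_x=D_x^\top S_{xx}^{-1}w_x . \tag{D.3}$$

The claims follow from Lemma 1 and Theorem 2.

**Part (b).** If $J$ is stable, then $M$ is stable by (D.1). If $Av=\mu v$ and $Bv=0$, then $(v,0)$ is an eigenvector of $J$ with eigenvalue $\mu$. Thus $(A,B)$ is detectable.

For the converse, we use the standard theorem on Riccati equations [18]. If $(A,B)$ is detectable and $P$ is positive definite, then

$$AS+SA^\top-\tfrac12SB^\top BS+P=0$$

has a unique positive definite solution, and $A-\frac12SB^\top B$ is stable.

Given $(A,B,M,D)$, Eq. (D.2) therefore determines $S$, and (D.1) determines $V$. The remaining matrices are then forced:

$$K=\tfrac12(D+SB^\top),\qquad J_{bb}=M-BK,\qquad J_{hb}=DV^{-1}-AK+KM .$$

For this $J$, the positive definite matrix $\mathrm{diag}(S,V)$ solves the Lyapunov equation in the coordinates $(w,b)$. Hence $J$ is stable and has the prescribed image. The map is thus a bijection.

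The map is rational. Its inverse is analytic by the implicit function theorem, because the derivative of (D.2) in $S$ is the Lyapunov operator of the stable matrix $A-\frac12SB^\top B$.

It remains to count the solutions of $D_yD_x^\top=0$. Matrices $D_y$ of rank $k$ form a manifold of codimension $(n_y-k)(n_b-k)$. Given such a matrix, each of the $n_x$ rows of $D_x$ must satisfy $k$ independent linear equations. Minimising over $k$ gives the formula in Eq. (9), and the two extreme values of $k$ give the upper bound.

**Part (c).** Put $Z=S_{yy}^{-1/2}D_yD_x^\top S_{xx}^{-1/2}$. By (D.3), given $b$, the field $g_x$ is a centred Gaussian with covariance $D_x^\top S_{xx}^{-1}D_x$. The right side of Eq. (6) therefore equals

$$\frac{1}{8\lambda^2}\,\mathrm{Tr}\big(D_y^\top S_{yy}^{-1}D_y\,D_x^\top S_{xx}^{-1}D_x\big)=\frac{\|Z\|_F^2}{8\lambda^2}.$$

This proves the first inequality in Eq. (10).

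For the second, let $R=S_{yy}^{-1/2}S_{yx}S_{xx}^{-1/2}$. The $(y,x)$ block of (D.2) reads $\hat A_yR+R\hat A_x^\top=-\frac12Z$, so $\|Z\|_F\le2\Lambda\|R\|_F$. The claim follows from

$$\mathcal I=-\tfrac12\log\det(I-RR^\top)\ge\tfrac12\|R\|_F^2 .\qquad ∎$$

## Appendix E. How sharp are the results? Three minimal examples

### E.1. Parallel defects

Let all four states be scalar, with

$$f_y=-y+cs,\qquad f_s=-s,\qquad f_a=-a,\qquad f_x=-x+cs .$$

Put $\theta=c^2/4$. Solving the Lyapunov equation gives $S_{yy}=S_{xx}=1+\theta$, $S_{yx}=\theta$ and $D_y=D_x=(c,0)$. Hence

$$\lambda=\frac2{1+\theta},\qquad \kappa_x=\langle|g_y|^2\rangle=\frac{4\theta}{1+\theta},\qquad \langle g_y\cdot g_x\rangle=\frac{4\theta^2}{(1+\theta)^2}.$$

The true information is $\mathcal I=\frac12\log\big(1+\theta^2/(1+2\theta)\big)$. The first bound in Theorem 3 gives $\theta^2/(2+2\theta)$, and Eq. (7) gives $\theta^2/2$. Both are asymptotic to $\mathcal I$ as $\theta\to0$, so neither constant can be improved.

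### E.2. Orthogonal defects

Take the one-way loop $y\to s\to x\to a\to y$, with unit decay rates and common weight $0<|c|<1$. The matrix $J$ is normal, so $\Sigma^{-1}=-\frac12(J+J^\top)$. This gives $S=I$, $D_y=(0,c)$ and $D_x=(c,0)$.

Both gaps are nonzero, yet the Markov blanket is exact. The reversed flow is $J^\top z$, in which $s$ and $a$ exchange roles, as Theorem 2 allows.

### E.3. A blanket state driven by both sides

The construction in Appendix D, part (b), and Eq. (D.3) do not use the block structure of $B$. Take scalar $y,x,b$, with $A=-I$, $B=(1,1)$, $M=-1$ and $D=0$.

The resulting stable system has no direct coupling between $x$ and $y$, and $g_y=g_x=0$. It nevertheless has no Markov blanket. If $S$ were diagonal, the off-diagonal entry of (D.2) would give $S_{yy}S_{xx}=0$, which is impossible. The division of the blanket into sensory and active states therefore cannot be dropped from Theorem 2.
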